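\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace}
\usepackage{hyperref}

\newcommand{\protocol}{\textsc{Seal}\xspace}
\newcommand{\stake}{\textsc{Stake}\xspace}
\newcommand{\mypar}[1]{\paragraph{#1.}}

\title{\textsc{Seal}: The price of multiple spending in a blockchain that admits new players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of multiple spending with open membership}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Several recent blockchains deter large coalitions by requiring a stake that outweighs the gain of an attack. This gain grows with the number $\zeta$ of branches on which the coalition spends its coins. With a fixed committee, quorums bound $\zeta$. When players can join, each branch can admit its own honest newcomers and fork again, while an attacker is slashed only once.

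In this paper, we determine how many stakes $\zeta$ branches cost when the attackers control the delays of a partially synchronous network. Suppose that the committee starts with a large enough number $n_0$ of members, that nobody leaves, and that any set of more than two thirds of the members can process payments and admissions. For a coalition holding a fraction $\beta\in(1/3,2/3)$ of every committee, the cost is $\Theta(n_0\zeta^\kappa)$ with $\kappa=\log_2\frac{1}{3\beta-1}$. An attack of this cost works against every protocol, and a protocol called \protocol forces the attackers to pay it. Hence a fixed stake can cover the theft of a bounded total liquidity if and only if $\beta\le 1/2$. Against a colluding majority no stake is enough, even if it is locked forever and only one coin can be spent. We also give tight bounds for larger admission quorums and for limited exits. Without exits, the least admission quorum that covers the theft of a majority $\beta$ is $(1+2\beta)/3$, which is below $7/9$.
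\end{abstract}

\section{Introduction}

A partially synchronous blockchain that stays live with fewer than a third of its committee down cannot avoid forks when more than a third colludes~\cite{DLS}. It can still try to make forks unprofitable, by identifying their authors and slashing their stake. Two obstacles to this approach are known. The attackers may withdraw their stake before the evidence arrives~\cite{BLR}, or they may move more money than they have staked~\cite{cobra}.

The \stake protocol of Naderi and Gramoli~\cite{stake} is designed to avoid both. Its analysis treats the stake $s$ of a player as locked, and ties it to the liquidity $\ell$ of this player. It targets coalitions of almost $2n/3$ out of $n$ players, which may spend their coins on $\zeta$ branches in a \emph{$\zeta$-uple spending attack}. Its small ratio $s/\ell$ is derived from the assumption that attempts to partition the network rarely succeed.

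It is natural to ask whether a larger stake could replace this assumption. For a fixed committee there is reason to think so. A coalition of $\beta n$ players needs more than $(2/3-\beta)n$ honest votes on each branch, so there are fewer than $(1-\beta)/(2/3-\beta)$ branches~\cite{zlb,stake}. However, \stake lets anyone join, and it records its committee in the chain. After a fork, each branch therefore has a committee of its own. It can admit honest newcomers who have never heard of the other branches, until it has enough of them to be split again. The same attackers can sit in all these committees, and each has only one stake to lose.

\mypar{Contributions}
We determine the cost of this attack up to constant factors and show that it is optimal. We work in plain partial synchrony, where partitions need not be rare, and we lock stake forever. The coalition holds at most a fraction $\beta\in(1/3,2/3)$ of every committee, and the initial committee has a large enough size $n_0$. Payments must go through when more than $2/3$ of the committee is running, and membership changes when more than a fraction $q\ge2/3$ is.

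First, we give an attack on every protocol with this liveness (Theorem~\ref{thm:attack}). With the usual quorum $q=2/3$ and no exits, it creates $\zeta$ branches with $O(n_0\zeta^\kappa)$ attackers, where
\[
\kappa=\log_2\frac1{3\beta-1}.
\]
Every attacker spends its liquidity $\zeta$ times, so no ratio $s/\ell$ deters it. With open membership, the network assumption of \stake thus cannot be traded for stake.

Second, we give a protocol, \protocol, in which $\zeta$ branches always expose $\Omega(n_0\zeta^\kappa)$ attackers (Theorem~\ref{thm:cost}). The exponent equals $1$ at $\beta=1/2$, which makes a colluding majority a sharp threshold. If the coins of the coalition are worth at most $L$ in total and $\beta\le1/2$, a stake of $6L/n_0$ per player covers the theft, and the constant $6$ is optimal at $\beta=1/2$ (Theorem~\ref{thm:half}). If $\beta>1/2$, no stake covers it in any protocol.

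Third, we prove matching bounds for every $q$ and every finite bound on the ratio of former to current members. The cost of $\zeta$ branches is polynomial in $\zeta$ for $q<(1+\beta)/2$, and exponential from there up to $q=\beta+1/3$, where the number of branches becomes bounded. In particular, without exits, $7/9$ is the least admission quorum at which a fixed stake covers the theft for each $\beta<2/3$.

Section~\ref{sec:model} gives the model and Section~\ref{sec:problem} the attack. Section~\ref{sec:solution} describes \protocol and Section~\ref{sec:cost} states its guarantees. Section~\ref{sec:analysis} gives numerical examples, Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Model}\label{sec:model}

There is an unbounded supply of players. Time is discrete and the network is partially synchronous~\cite{DLS}: messages can be delayed until an unknown Global Stabilization Time (GST), after which they arrive within a known delay. Players can broadcast, and a message to a player that has not started yet is held until it starts. Signatures are unforgeable. A protocol may use randomness and a trusted setup, but players interact only through messages.

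\mypar{Ledgers and committees}
A \emph{request} is a \emph{payment} of a coin by its owner to a payee, the \emph{admission} of a player, or the \emph{exit} of a member. Admissions and exits are called \emph{changes}. Players output \emph{ledgers}, which are sequences of requests. Starting from an initial committee of $n_0$ members, each prefix of a ledger determines a committee and a set of former members.

A ledger is \emph{valid} if it pays each coin at most once, admits only players that have never been members, removes only members, and after each prefix has at most $\lambda$ times as many former members as members. The parameter $\lambda\in[0,\infty]$ limits exits. They are forbidden if $\lambda=0$ and unrestricted if $\lambda=\infty$.

\mypar{Adversary}
A \emph{coalition} is a finite set of \emph{attackers}, who may be rational or Byzantine. All other players are \emph{honest} and follow the protocol. The attackers coordinate and can run copies of themselves, which excludes trusted hardware and proof of work. They control the scheduler, which sets the delays before GST and decides which requests reach which players, and when.

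We fix $\beta\in(1/3,2/3)$. A valid ledger is \emph{$\beta$-bounded} if the coalition holds at most a fraction $\beta$ of each of its committees. Our attack uses only $\beta$-bounded ledgers, and our guarantees concern only these.

\mypar{Stake and liquidity}
Every member has locked a stake $s$, which is never released, not even after an exit. A protocol can take at most $s$ from each attacker. In our protocol, we count a stake as forfeited once all honest members hold a proof of fraud against its owner. As in~\cite{stake}, there are no fees.

The \emph{liquidity} of a player is the value of its coins, and some initial member owns a coin. An honest payee \emph{accepts} a payment when it outputs a $\beta$-bounded ledger that contains it. If $\zeta\ge1$ honest payees accept the same coin, the coin is \emph{spent $\zeta$ times} and brings its owner a \emph{loot} of $\zeta-1$ times its value. The coalition \emph{creates $\zeta$ branches} if honest players output $\zeta$ ledgers that are $\beta$-bounded, none being a prefix of another. Spending a coin $\zeta$ times creates $\zeta$ branches.

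\mypar{Liveness}
To make the attack general, we require liveness only in synchronous executions with crashes. A \emph{scenario} is a finite sequence of steps taking place at fixed times. In each step, some running players (possibly none) crash, and then one request is handed to all running players. The initial members run from time $0$, a newcomer starts at the step of its admission, and nobody else runs. The requests form a valid ledger in which only crashed members exit. Players follow the protocol until they crash, and messages take one time unit. A step \emph{completes} when all running players have output the ledger of the requests made so far.

\begin{definition}[$q$-liveness]
Let $q\in[2/3,1)$. A scenario is \emph{tolerable} if more than $2n/3$ members are running at each payment and more than $qn$ at each change, where $n$ is the size of the committee before the request. A protocol is \emph{$q$-live} if, in every tolerable scenario, the following event has probability zero: each step but the last completes before the next one begins, and the last never completes.
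\end{definition}

The case $q=2/3$ is the usual one, in which a change is ordered like any other transaction.

\section{The Problem of $\zeta$-uple Spending with Open Membership}\label{sec:problem}

Seen from one branch, the honest members who follow other branches appear to have crashed. Each fork adds to their number, and a branch can fork again only once they have been diluted by admissions or removed by exits. The cost of the attack is set by how much the committee must grow between two forks, since the coalition has to grow with it.

There are three regimes. In the \emph{polynomial regime}, $q<(1+\beta)/2$, both sides of a fork can keep changing their membership. In the \emph{exponential regime}, $(1+\beta)/2\le q<\beta+1/3$, only one side can, but the other can still pay. The \emph{bounded regime} is $q\ge\beta+1/3$. We write
\[
d=\tfrac23-\beta,\qquad m=1-q+\lambda,\qquad
b=\begin{cases}q-\beta&\text{in the polynomial regime,}\\ d&\text{in the exponential regime.}\end{cases}
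\]
In these two regimes $0<b<1-q$. For finite $\lambda$, let
\[
\rho=\frac{m}{m-b},\qquad \kappa=\log_2\rho,\qquad
c(\zeta)=\begin{cases}n_0\,\zeta^{\kappa}&\text{in the polynomial regime,}\\ n_0\,\rho^{\zeta}&\text{in the exponential regime.}\end{cases}
\]
For $q=2/3$ and $\lambda=0$, the regime is polynomial and $\rho=1/(3\beta-1)$. Hidden constants, and the meaning of ``large enough'', depend only on $\beta$, $q$ and $\lambda$. The next theorem is proved in Appendix~\ref{app:attack}.

\begin{theorem}\label{thm:attack}
Let $q<\beta+1/3$ and let $n_0$ be large enough. For every $q$-live protocol, every $\zeta\ge2$ and every $\eta>0$, some coalition creates at least $\zeta$ branches with probability at least $1-\eta$, and spends on all of them every coin of its initial members. Moreover:
\begin{enumerate}
\item If $\lambda<\infty$, the coalition has $O(c(\zeta))$ players. In the polynomial regime, it spends every coin of every attacker on all branches.
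\item If $\lambda=\infty$, the coalition consists of $\lfloor\beta n_0\rfloor$ initial members, and every committee has $n_0$ or $n_0+1$ members.
\end{enumerate}
\end{theorem}

The second case covers a committee of fixed size whose members can be replaced. It also shows why exits have to be limited.

\begin{corollary}\label{cor:ratio}
Under the assumptions of Theorem~\ref{thm:attack}, let every member have liquidity $\ell>0$. Whatever the ratio $s/\ell$, some coalition gives its initial members an arbitrarily large expected profit. In the polynomial regime, and also when $\lambda=\infty$, this holds for all attackers.
\end{corollary}

\begin{proof}
Take $\eta=1/2$. Each of these attackers obtains an expected value of at least $\zeta\ell/2$ from its payees and gives up at most $\ell+s$, and $\zeta$ is arbitrary. \qed
\end{proof}

For $q=2/3$ no attacker needs to be Byzantine. So, if rational players can hold a fraction $\beta>1/3$ of the seats, following the protocol is not an $\epsilon$-robust equilibrium~\cite{ADH} for any $\epsilon$. If in addition $\beta>1/2$, then $\kappa<1$ for every finite $\lambda$. For large $\zeta$, the loot of a \emph{single} attacker then exceeds the stake of the whole coalition, and therefore any reward for betrayal that is funded by slashing.

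\section{\protocol: A Protocol that Matches the Attack}\label{sec:solution}

\protocol adds one round of signatures to a consensus protocol, and uses a larger quorum to pace the changes. Each block other than the genesis names its parent and contains one request. Two blocks \emph{conflict} if neither is an ancestor of the other, where a block counts as its own ancestor and descendant. For a block $v$, let $C_v$ be the committee after the parent of $v$, and let $n_v=|C_v|$. Siblings thus have the same committee.

A \emph{certificate} of $v$ is a set of signatures on $v$ by more than $2n_v/3$ members of $C_v$. A \emph{seal} of $v$ is such a set with more than $qn_v$ signers. A block is \emph{valid} if its ledger is valid and the following rule holds along its chain: every change except the first includes a seal of the previous change.

We use a partially synchronous consensus protocol, such as Tendermint~\cite{tendermint}, in which all correct members decide the same valid block, proposed by a member, whenever fewer than a third are faulty. Initially every player has confirmed the genesis. A player whose last confirmed block is $u$ applies the following rules, in this order of priority.

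\begin{enumerate}
\item \textbf{Propose.} If it belongs to the committee after $u$, it joins the consensus instance for a child of $u$. It proposes the oldest request for which it can build a valid block.
\item \textbf{Sign.} If it belongs to this committee, it signs the first valid child of $u$ that it decides or sees a certificate for, and broadcasts the block and its signature. It signs no other child of $u$.
\item \textbf{Confirm.} When it holds a certificate of a valid child $v$ of $u$ and has signed no other child of $u$, it confirms $v$, outputs the ledger of $v$, and broadcasts $v$ with the certificate.
\end{enumerate}

By a signature on a block we always mean one of the kind made in the second rule. A player that has signed a child of $u$ can confirm no other, so honest players never sign conflicting blocks. Two signatures by one player on conflicting blocks are thus a \emph{proof of fraud}. A missing seal holds back the next change, but never a payment. The next theorem is proved in Appendix~\ref{app:live}.

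\begin{theorem}\label{thm:live}
\protocol is $q$-live. Honest players never confirm conflicting blocks if at most a third of each committee are attackers.
\end{theorem}

\section{Making the Attackers Pay}\label{sec:cost}

\subsection{The cost of $\zeta$ branches}

One fork exposes a third of its committee, but many forks may all expose the same players. We therefore show that many branches force some fork to take place in a large committee. Along a chain, we count the former members together with the honest members who signed a conflicting block. In the polynomial regime, a fork into $j$ branches that keep changing their membership multiplies this count by at least $j^\kappa$, whatever the sizes of the committees. The details are in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Let $\lambda<\infty$ and let $n_0$ be large enough. Suppose that a coalition creates $\zeta\ge2$ branches in \protocol. In the polynomial and exponential regimes, $\Omega(c(\zeta))$ attackers forfeit their stake. In the bounded regime, $\zeta<2/d$ and $\Omega(n_0)$ attackers forfeit their stake.
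\end{theorem}

In the bounded regime, the ratio $s/\ell=2/d$ thus keeps the loot of every member below its stake. By Theorem~\ref{thm:attack}, no ratio does so in the other two regimes.

\subsection{When stake covers the loot}

We now cap the total liquidity of the coalition rather than that of each player. A protocol is \emph{solvent} for $(s,L)$ if, in every execution, a coalition whose coins are worth at most $L$ forfeits at least as much as its total loot. Bribes within the coalition have no effect on this property.

\begin{corollary}\label{cor:solvent}
Let $\lambda<\infty$, let $n_0$ be large enough, let $L>0$ and let
\[
q^*=\min\Bigl\{\frac{1+2\beta+\lambda}{3},\ \frac{1+\beta}{2}\Bigr\}.
\]
If $q\ge q^*$, then \protocol is solvent for some $s=O(L/n_0)$. If $q<q^*$, then no $q$-live protocol is solvent for any $s$, even if there is a single coin, of value $L$.
\end{corollary}

\begin{proof}
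In the polynomial regime, $\kappa\ge1$ is equivalent to $2b\ge m$, that is, to $3q\ge1+2\beta+\lambda$. So $q<q^*$ holds exactly when the regime is polynomial and $\kappa<1$. In this case Theorem~\ref{thm:attack} gives a loot of at least $(\zeta-1)L$ for a total stake of $O(sn_0\zeta^\kappa)$, which is smaller for large $\zeta$. Otherwise, let $\zeta$ be the largest number of times a coin is spent. If $\zeta\ge2$, the loot is at most $(\zeta-1)L$, and by Theorem~\ref{thm:cost} the coalition forfeits $\Omega(sn_0\zeta)$. \qed
\end{proof}

For $q=2/3$, the condition $q\ge q^*$ reads $\beta\le(1-\lambda)/2$.

\subsection{The stake needed against one half}

At the threshold, we can determine the leading constant of the stake. The proof is in Appendix~\ref{app:half}.

\begin{theorem}\label{thm:half}
Let $q=2/3$, $\lambda=0$ and $\beta=1/2$. In \protocol, a coalition that creates $\zeta\ge2$ branches forfeits at least $\zeta n_0/6$ stakes, so \protocol is solvent for $s=6L/n_0$. If $n_0\ge12$ and $s<6L/(n_0+39)$, then no $2/3$-live protocol is solvent.
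\end{theorem}

The guarantee also holds for smaller $\beta$, whose $\beta$-bounded ledgers are $1/2$-bounded. The least sufficient stake therefore jumps from about $6L/n_0$ to infinity when the coalition becomes a majority.

\section{Analysis}\label{sec:analysis}

\subsection{The impact of the size of the coalition}

Table~\ref{tab} compares a fixed committee with a growing one. A coalition of $60\%$ is limited to five branches in the first. In the second, it doubles the number of branches each time the committee grows by about a quarter. Raising the admission quorum from $2/3$ to $11/15$ restores solvency and leaves the quorum for payments unchanged.

\begin{table}[ht]
\centering
\caption{The case without exits. The three middle columns are for quorums of more than two thirds. The last one gives the least $q\ge2/3$ that allows solvency.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccccc}
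\toprule
$\beta$ & branches, fixed committee & $\rho$ & $\kappa$ & least $q$\\
\midrule
$2/5$ & $2$ & $5$ & $2.32$ & $2/3$\\
$1/2$ & $2$ & $2$ & $1$ & $2/3$\\
$5/9$ & $3$ & $3/2$ & $0.58$ & $19/27$\\
$3/5$ & $5$ & $5/4$ & $0.32$ & $11/15$\\
$13/20$ & $20$ & $20/19$ & $0.07$ & $23/30$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The case of $\lfloor n/3\rfloor+1$ honest players}

At the threshold of \stake, and with $q=2/3$, three admissions per branch double the number of branches. Take $n=3t+1$ with $2t$ attackers. The first fork creates $t+1$ branches with one running honest member each. Each branch then admits an honest newcomer of its own, followed by the same two attackers. It now has $3(t+1)+1$ members, including $2(t+1)$ attackers and two running honest members, so it can be split in two. Every committee keeps at least $\lfloor n/3\rfloor+1$ honest members, and Lemma~\ref{lem:plan} applies at every round.

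Starting from $100$ members, ten rounds give $34\cdot2^{10}=34{,}816$ branches and use as many honest players. No committee exceeds $130$ members, and only $86$ stakes can be slashed.

\section{Related Work}\label{sec:rw}

The number of branches in a fixed committee is well understood. ZLB~\cite{zlb} bounds it as a function of the quorum size and uses deposits to reimburse the victims. Bezerra and Kuznetsov~\cite{BK} determine it for decentralized quorum systems. \textsc{Trap}~\cite{trap} and its successor \textsc{Snare}~\cite{snare} compute deposits for a single consensus instance with a bounded number of branches. Naderi and Gramoli~\cite{stake} point out that double spendings at successive indices can compound, which was our starting point. To our knowledge, the number of branches per slashed player had not been determined for a changing committee.

Budish, Lewis-Pye and Roughgarden~\cite{BLR} prove that slashing cannot make attacks by a third of the stake expensive in partial synchrony, because the attackers can cash out first. Withdrawals also underlie the impossibility of Tas et al.~\cite{tas} and the recent attack of Chung and Liu-Zhang~\cite{late}. The impossibility results of CoBRA~\cite{cobra} for rational players in partial synchrony use either withdrawals or unbounded funds. Our lower bounds need neither, and they hold even if every attacker is slashed.

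The analysis of Gasper~\cite{gasper} quantifies how validator changes reduce the stake that can be slashed for two conflicting blocks. Pavloff et al.~\cite{pavloff} show that inactivity penalties let both sides of a partition regain a quorum. Both concern two branches, whereas our bounds describe the cost as $\zeta$ grows.

Lemma~\ref{lem:plan} is the partition argument of Dwork, Lynch and Stockmeyer~\cite{DLS} applied along a tree. The parts of \protocol are also known. A final round of signatures appears in ABC~\cite{abc}, a permanent lock on the signed chain in the work of Neu et al.~\cite{oflex}, and several quorum sizes in Flexible BFT~\cite{fbft} and CoBRA~\cite{cobra}. Our contribution is the recursive attack, the matching count of exposed players, and the resulting thresholds.

\section{Discussion and Conclusion}\label{sec:conclusion}

Our attack is a worst case. It needs the partitions to last until the final payments, and it needs many honest newcomers, up to $O(n_0\zeta^{1+\kappa})$ in the polynomial regime. It therefore does not contradict the analysis of \stake, where partitions are rare. It shows that some such assumption is necessary if the membership is to stay open with the usual quorum.

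Our positive results bound the loot by the stake of exposed players. They do not describe how to resume after a fork. Nor do they establish an equilibrium, since Byzantine attackers may be willing to bear the loss on behalf of rational ones.

Within these limits, we have determined the cost of $\zeta$-uple spending up to constant factors. With quorums of two thirds and no exits, a fixed stake can cover what half of the committee steals with a bounded liquidity, but not what a majority steals. Tolerating a majority requires a larger quorum for admissions, and $7/9$ is enough for every $\beta<2/3$.

\appendix

\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

We first reduce the attack to a combinatorial object, and then construct this object.

\begin{definition}[Plan]
A \emph{plan} for a coalition is a finite rooted tree with a step at each node other than the root, such that:
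\begin{enumerate}
\item the steps on each path from the root form a tolerable scenario (with times yet to be chosen) in which no attacker crashes;
\item the nodes at which a given honest player is running, if any, form a downward path that ends at a leaf.
\end{enumerate}
The players running at the root are the initial members.
\end{definition}

\begin{lemma}\label{lem:plan}
For every plan, every $q$-live protocol and every $\eta>0$, the coalition has a strategy under which, with probability at least $1-\eta$, the honest players running at each leaf output the ledger of the path to this leaf.
\end{lemma}

\begin{proof}
Let the steps at depth $i$ take place at time $\tau_i$, where $0=\tau_0<\tau_1<\cdots$ are chosen below. A node of depth $i$ is active from $\tau_i$ until just before $\tau_{i+1}$, or until GST if it is a leaf. We set GST after all the $\tau_i$.

Each player running at an active node has an \emph{instance} there that follows the protocol. For an honest player, this is the player itself. By the second condition, it is at exactly one active node at any time from its start to GST. For an attacker, the instance is a copy. When a node hands over to its children, the attacker duplicates the state of its copy for each child. An attacker admitted at a node starts a copy there from its initial state. Each request is handed to the instances at its node.

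A message sent from node $u$ is delivered only to instances of its recipient at $u$ or below $u$, at the time prescribed by the scenario. The attackers arrange this among their own copies. A message to an honest player that is not delivered in this way is delayed until GST, as partial synchrony allows. By induction on time, the instances along any path from the root have the same joint distribution of states as the running players in the scenario of this path.

Set $\tau_1=1$ and suppose that $\tau_1,\dots,\tau_i$ are fixed. For a node $v$ of depth $i$, consider the event that all earlier steps on its path complete on time, while the step of $v$ does not complete before time $\tau$. By $q$-liveness, its probability tends to $0$ as $\tau$ grows. Choose $\tau_{i+1}$ so that, for all nodes of depth $i$, this probability is at most $\eta$ divided by the size of the plan. By a union bound, all steps complete with probability at least $1-\eta$. \qed
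\end{proof}

Write $a=1-q$ and $g=a-b>0$, and assume $gn_0\ge2$. We describe a branch under construction by its number $n\ge n_0$ of members, its number $y$ of crashed members and its number $e$ of former members. Between operations, exactly $\lfloor\beta n\rfloor$ members are attackers. The branch is \emph{alive} if $y<an$. Both changes and payments are then tolerable, since $a\le1/3$. It is \emph{ready} if $y\le gn-2$. A \emph{fork} divides the running honest members into two sets and continues with two branches. In the next step of each branch, the other set crashes.

\begin{lemma}\label{lem:fork}
In the polynomial regime, a ready branch can fork into two alive branches. In the exponential regime, it can fork into an alive branch and a branch on which payments are tolerable.
\end{lemma}

\begin{proof}
The number $H=n-\lfloor\beta n\rfloor$ of honest members satisfies $(1-\beta)n\le H<(1-\beta)n+1$. In the polynomial regime, $1-\beta+g=2a$. Split the $H-y$ running honest members as evenly as possible. On each side, the number of crashed members is at most
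\[
y+\frac{H-y+1}{2}=\frac{H+y+1}{2}<\frac{(1-\beta+g)n}{2}=an.
\]
In the exponential regime, give $z=\lfloor2n/3\rfloor+1-\lfloor\beta n\rfloor<dn+2$ running honest members to the second branch. There are enough of them, since $g\le1/3$ gives $H-y\ge(1-\beta-g)n+2\ge dn+2$. The second branch has more than $2n/3$ running members. The first has $y+z<(g+d)n=an$ crashed members. \qed
\end{proof}

\begin{lemma}\label{lem:recover}
An alive branch of size $n$ can be extended by tolerable steps into a ready branch of size $R(n)$, keeping its ledger $\beta$-bounded. Here $R(n)=\lceil(mn+3)/(m-b)\rceil$ if $\lambda<\infty$, and $R(n)=n$ if $\lambda=\infty$.
\end{lemma}

\begin{proof}
Let $n'=R(n)$. Admit players one at a time until there are $n'$ members. Seat $i$ goes to an attacker if $\lfloor\beta i\rfloor>\lfloor\beta(i-1)\rfloor$, and to an honest player otherwise. Then, while $y>0$ and $e+1\le\lambda n'$, admit an honest player and remove a crashed member. Throughout, $y$ does not increase and the size is at least $n$, so all steps are tolerable. The ledger stays valid and $\beta$-bounded.

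If we stop with $y=0$, the branch is ready because $gn'\ge2$. Otherwise $\lambda<\infty$ and $e>\lambda n'-1$. The sum $y+e$ was less than $an+\lambda n=mn$ at the start and has not changed. As $m-b=g+\lambda$, we have $mn\le(g+\lambda)n'-3$. Hence $y<mn-\lambda n'+1\le gn'-2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:attack}]
Choose $\lfloor\beta n_0\rfloor$ initial attackers, including one that owns a coin. The initial branch is ready. In Lemma~\ref{lem:recover}, we give an attacker's seat $i$ to the same player on all branches, whereas each honest newcomer is admitted at a single node of the plan. As forks partition the running honest members, the second condition of a plan holds. Let $N_0=n_0$ and $N_{j+1}=R(N_j)$. For finite $\lambda$ we have $N_{j+1}\le\rho N_j+O(1)$ with $\rho>1$, so $N_j=O(n_0\rho^j)$. For $\lambda=\infty$ we have $N_j=n_0$.

In the polynomial regime, let $J=\lceil\log_2\zeta\rceil$. Fork every branch at each of the sizes $N_0,\dots,N_{J-1}$, applying Lemma~\ref{lem:recover} between forks. This gives $2^J\ge\zeta$ branches, and all $\lfloor\beta N_{J-1}\rfloor$ attackers are members on all of them. For finite $\lambda$ their number is $O(n_0\zeta^\kappa)$, because $\rho^{J-1}\le\zeta^\kappa$.

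In the exponential regime, fork at the sizes $N_0,\dots,N_{\zeta-2}$, each time extending only the alive branch. This gives $\zeta$ branches and $\lfloor\beta N_{\zeta-2}\rfloor$ attackers, which is $O(n_0\rho^\zeta)$ for finite $\lambda$.

End each branch with payments of all coins of the attackers in its committee to a running honest member. Such a member exists, since more than $2n/3>\beta n$ members are running, and different branches have different payees. Lemma~\ref{lem:plan} concludes. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:live}}\label{app:live}

\begin{proof}
Consider a tolerable scenario in which all steps but the last have completed on time. Nobody signs conflicting blocks, so two siblings cannot both have certificates, and all running players have confirmed the same chain. If this chain contains a change, let $w$ be the last one. More than $qn_w$ members of $C_w$ were running at its step. Each of them signed $w$ and broadcast the signature before confirming $w$. Thus every running member obtains a seal of $w$, and can build a valid block for the last request, which is the only pending one. More than two thirds of the committee are running, so they decide one such block and sign it. Every running player, including a newcomer, then receives the chain with its certificates and confirms it.

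If two conflicting blocks are confirmed, then two siblings have certificates. These share more than a third of their common committee, and all the shared signers are attackers. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

The $\zeta$ ledgers come from $\zeta$ pairwise conflicting blocks confirmed by honest players. Let $T$ be the tree formed by these blocks and their ancestors. For each block of $T$ other than the genesis, fix a certificate broadcast by an honest player. A player is \emph{exposed} if it has signed two conflicting blocks in these certificates. Let $X$ be the number of exposed players. They are all attackers, and they forfeit their stake after GST. Intersecting two certificates gives
\begin{equation}\label{eq:sibling}
X>n_v/3\quad\text{whenever $v$ has a sibling in $T$.}
\end{equation}
Every initial member is a member or a former member, so each committee in $T$ has size at least $n_0/(1+\lambda)$. In particular $X=\Omega(n_0)$. Put
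\[
B=\frac2d,\qquad D_*=\frac{d\,n_0}{2(1+\lambda)},
\]
and take $n_0$ large enough that $D_*\ge\max\{1,2m/d\}$. Then $dn-1\ge dn/2\ge D_*$ for every committee size $n$.

A block of $T$ is \emph{sealed} if it is the genesis, or if it is a change with another change below it in $T$. In the second case, it has a seal by the validity rule. The \emph{successors} of a sealed block $u$ are the sealed blocks and the leaves whose closest sealed proper ancestor is $u$. They conflict pairwise, and the successor relation forms a tree with $\zeta$ leaves. We call $u$ \emph{forking} if it has at least two successors.

For a sealed block $v$ other than the genesis, let $D_v$ consist of the former members after the parent of $v$, together with the honest members of $C_v$ that ever sign a block conflicting with $v$. For the genesis, let $D_v=\emptyset$. No signer of the seal of $v$ is in $D_v$, so
\begin{equation}\label{eq:cap}
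|D_v|<\lambda n_v+(1-q)n_v=mn_v .
\end{equation}

\begin{lemma}\label{lem:step}
Let $u$ be a sealed block with $j$ sealed successors and $i$ leaf successors, and let $n$ be the size of the committee after $u$.
\begin{enumerate}
\item We have $i+j<B$. If $u$ is forking, then $|D_u|\le4mX$.
\item Every sealed successor $v$ of $u$ satisfies
\begin{equation}\label{eq:step}
|D_u|+(j-1)(q-\beta)n+i(dn-1)\ \le\ |D_v|\ <\ mn .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be the committee after $u$. No change lies strictly between $u$ and a sealed successor $w$, since it would be sealed. So $C_w=C$, and the seal of $w$ has more than $(q-\beta)n\ge dn$ honest signers in $C$. Likewise, at most one change lies strictly between $u$ and a leaf successor $w$. So $C_w$ differs from $C$ by at most one player. The certificate of $w$ has more than $dn_w$ honest signers, and hence more than $dn-1$ honest signers in $C$. These sets of honest signers are disjoint for different successors, and each has more than $dn/2$ elements. Thus $i+j<B$.

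If $u$ is forking, the last common ancestor of two successors has two children, whose committee has at least $n-1$ members. By~\eqref{eq:sibling}, $n\le3X$. Unless $u$ is the genesis, $n_u\le n+1\le4X$, and~\eqref{eq:cap} gives $|D_u|\le4mX$. For the genesis this bound is trivial.

Let $v$ be a sealed successor. The upper bound in~\eqref{eq:step} is~\eqref{eq:cap}. We have $D_u\subseteq D_v$, because former members never return, a member of $C_u$ either is in $C_v$ or has become a former member, and a block that conflicts with $u$ conflicts with $v$. Now take an honest player of $C$ that signed another successor $w$. It belongs to $D_v$, since $w$ conflicts with $v$. It does not belong to $D_u$: it is not a former member, and any block that conflicts with $u$ conflicts with $w$. Adding up the disjoint sets of such players gives the lower bound. \qed
\end{proof}

In particular, $|D_v|$ does not decrease along the sealed blocks of a chain. If $u$ is forking and $v$ is a sealed successor, then~\eqref{eq:step} gives $|D_v|\ge|D_u|+dn/2$ and $|D_u|<mn$. With $\theta=1+d/(2m)$, we get
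\begin{equation}\label{eq:theta}
|D_v|\ge\max\{D_*,\ \theta|D_u|\}.
\end{equation}

\begin{lemma}\label{lem:antichain}
In the polynomial regime, let $Y\ge D_*$ and let $U$ be a set of pairwise conflicting sealed blocks with $|D_u|\le Y$ for all $u\in U$. Then $|U|\le B\,(Y/D_*)^{1/\kappa}$.
\end{lemma}

\begin{proof}
Let $v$ be one of the $j$ sealed successors of a sealed block $u$. By~\eqref{eq:step}, with $b=q-\beta$ and $n>|D_v|/m$,
\[
|D_u|\le\Bigl(1-(j-1)\frac bm\Bigr)|D_v|\le j^{-\kappa}|D_v| .
\]
For the second inequality, note that $1-b/m=2^{-\kappa}$. So the affine function $1-(x-1)b/m$ agrees with the convex function $x^{-\kappa}$ at $x=1$ and $x=2$, and lies below it for $x\ge2$.

We may assume $|U|\ge2$. Walk down from the genesis, always moving to the sealed successor with the most descendants in $U$, until a block of $U$ is reached. The product of the numbers $j$ met on the way is at least $|U|$. The first $j\ge2$ is less than $B$, and after this move $|D_v|\ge D_*$ by~\eqref{eq:theta}. Each later move multiplies $|D_v|$ by at least $j^\kappa$. Hence $Y\ge D_*(|U|/B)^\kappa$. \qed
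\end{proof}

\begin{proof}[of Theorem~\ref{thm:cost}]
As $\zeta\ge2$, there is a topmost forking block, and it is an ancestor of all the others.

\emph{Polynomial regime.} By~\eqref{eq:theta} and Lemma~\ref{lem:step}, every other forking block $u$ has $D_*\le|D_u|\le4mX$. For $r\ge0$, let $Y_r=4mX\theta^{-r}$ and let $U_r$ be the set of these blocks with $Y_{r+1}<|D_u|\le Y_r$. By~\eqref{eq:theta}, the blocks of $U_r$ conflict pairwise. If $U_r$ is not empty then $Y_r\ge D_*$, so Lemma~\ref{lem:antichain} applies. The number of forking blocks is thus at most
\[
1+B\Bigl(\frac{4mX}{D_*}\Bigr)^{1/\kappa}\sum_{r\ge0}\theta^{-r/\kappa}=O\bigl((X/n_0)^{1/\kappa}\bigr),
\]
where we used $X=\Omega(n_0)$. Each forking block has fewer than $B$ successors, so $\zeta$ is at most $B$ times this number. Therefore $X=\Omega(n_0\zeta^\kappa)$.

\emph{Exponential regime.} The seals of two sealed successors of one block would share more than $(2q-1)n\ge\beta n$ signers, including an honest one. So the sealed blocks form a path. Let $u_1,\dots,u_r$ be the forking blocks, from the top. If $r=1$, then $\zeta<B$ and $X=\Omega(n_0)$ is enough. Otherwise $u_2,\dots,u_{r-1}$ have at least $\zeta-2B$ leaf successors in total.

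Let $\Psi_v=|D_v|-m/d$. By~\eqref{eq:theta}, $\Psi_v\ge D_*/2$ for every sealed block $v$ strictly below $u_1$. Let $u$ be one of $u_2,\dots,u_{r-1}$, with $i$ leaf successors and sealed successor $v$. By~\eqref{eq:step},
\[
\Psi_v-\Psi_u\ge i(dn-1)\ge i\Bigl(\frac{d\,|D_v|}{m}-1\Bigr)=\frac{id}{m}\Psi_v .
\]
Bernoulli's inequality gives $\Psi_u\le(1-id/m)\Psi_v\le(1-d/m)^i\Psi_v=\rho^{-i}\Psi_v$. Multiplying along the path, we obtain $4mX\ge\Psi_{u_r}\ge\rho^{\zeta-2B}D_*/2$. Therefore $X=\Omega(n_0\rho^\zeta)$.

\emph{Bounded regime.} Suppose that the topmost forking block $u$ has a sealed successor $v$, and let $w$ be another successor. Let $w'$ be the first block on the path from $u$ to $w$ that is not an ancestor of $v$. Its parent is $u$ or lies strictly between $u$ and $v$, so $C_{w'}=C_v$. The seal of $v$ and the certificate of $w'$ share more than $(q-1/3)n_v\ge\beta n_v$ signers. One of them is honest, which is impossible as $v$ and $w'$ conflict. So all successors of $u$ are leaves, and $\zeta<B$. \qed
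\end{proof}

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

\begin{proof}
\emph{The guarantee.} Define $T$, the exposed players and $X$ as in Appendix~\ref{app:cost}. Inequality~\eqref{eq:sibling} holds for every $n_0$. The blocks that an unexposed player has signed in the fixed certificates lie on one chain, so we can assign to this player a leaf that descends from all of them. Let $y_v$ be the number of unexposed members of $C_v$ whose leaf does not descend from $v$, with $y_v=0$ for the genesis. Let $z_v$ be the number of leaves that descend from $v$. The signers of the certificate of $v$ are not counted in $y_v$, so $y_v<n_v/3$. As nobody exits, $y_v$ does not decrease along a chain.

Let $u$ have at least two children, whose committee has size $n$. At most $\min\{n/2,X\}$ of its members are exposed. So each child has more than $\max\{n/6,\,2n/3-X\}$ unexposed signers. They are counted in $y_v$ for every other child $v$, and they are not counted in $y_u$. Three children would give $y_v>n/3$, so there are exactly two. Each child $v$ satisfies
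\begin{equation}\label{eq:half}
y_u+\max\{n/6,\ 2n/3-X\}<y_v<n/3 .
\end{equation}
Hence $y_v>y_u+y_v/2$, that is, $y_v>2y_u$. Also,
\[
y_u<\min\Bigl\{\frac n6,\ X-\frac n3\Bigr\}\le\frac23\cdot\frac n6+\frac13\Bigl(X-\frac n3\Bigr)=\frac X3 .
\]

We claim that $y_uz_u\le2X/3$ whenever $z_u\ge2$, by induction from the leaves. If $u$ has one child, the claim follows from the claim for this child. If $u$ has two children and $z_u=2$, it follows from $y_u<X/3$. Otherwise, some child $v$ has $z_v\ge\max\{2,z_u/2\}$, and $y_uz_u\le(y_v/2)(2z_v)\le2X/3$.

Let $v$ and $w$ be the children of the topmost block with two children, with $z_v\ge z_w$ and committee size $n\ge n_0$. Then $\zeta=z_v+z_w$, and both $y_v$ and $y_w$ lie between $n/6$ and $n/3$ by~\eqref{eq:half}. We show that $\zeta\le6X/n$.
\begin{itemize}
\item If $z_v=z_w=1$, this follows from~\eqref{eq:sibling}.
\item If $z_v\ge2$ and $z_w=1$, then $\zeta\le\frac32z_v\le X/y_v\le6X/n$.
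\item Let $z_w\ge2$. Every unexposed member is counted in $y_v$ or in $y_w$, so $y_v+y_w\ge n/2$. By convexity, $1/y\le9/n-18y/n^2$ for $y\in[n/6,n/3]$. Hence $1/y_v+1/y_w\le9/n$, and the claim gives $\zeta\le(2X/3)(9/n)=6X/n$.
\end{itemize}
Thus $X\ge\zeta n_0/6$. With $s=6L/n_0$, the coalition forfeits at least $\zeta L$.

\emph{The attack.} We use the operations of Appendix~\ref{app:attack}, with $a=1/3$, $g=1/6$ and $R(n)=2n+18$. The first fork is uneven. Of the $\lceil n_0/2\rceil$ honest members, $\lceil n_0/3\rceil-1$ crash on the first branch. The others, at most $n_0/6+3/2<n_0/3$, crash on the second. Both branches are alive. Grow both to size $N_0=n_0+21$, filling the seats as in Lemma~\ref{lem:recover}. The second branch is now ready, since $N_0/6-2=n_0/6+3/2$, and we fork it by Lemma~\ref{lem:fork}. This gives three alive branches of size $N_0$.

After $j$ further rounds of Lemmas~\ref{lem:recover} and~\ref{lem:fork}, there are $\zeta=3\cdot2^j$ branches of size $N_j=2^j(n_0+39)-18$. The coalition has at most $N_j/2<\zeta(n_0+39)/6$ players. By Lemma~\ref{lem:plan}, an initial attacker can spend a coin of value $L$ on all branches with probability arbitrarily close to $1$. If $s<6L/(n_0+39)$, the loot $(\zeta-1)L$ exceeds the stake of the whole coalition for large $j$. \qed
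\end{proof}

\end{document}
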